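# A Sharp Trade-off between Auxiliary Variables and Bifurcation in Polyhedral Sign-Type Regularizations of MPCC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign-type regularization of Kadrani, Dussault and Benchakroun can split a nondegenerate minimizer of a mathematical program with complementarity constraints (MPCC) into several T-stationary points. We ask how far other sign constraints and additional variables can reduce this effect. A regularization is called admissible if it approximates the complementarity set with locally bounded auxiliary variables, fulfills the tailored linear independence constraint qualification (LICQ), and has C-stationary limits of its T-stationary points. It is called polyhedral if its constraint functions are affine and depend on the parameter only through constant terms tending to zero. For $\kappa$ complementarity pairs, every admissible polyhedral regularization with $m\le\kappa$ auxiliary variables stably splits some nondegenerate minimizer, along a sequence of parameters, into at least $3^{\kappa-m}$ T-stationary points. At least $2^{\kappa-m}$ of them are local minimizers. For each $m$ we construct such a regularization that does not exceed these numbers at generic C-stationary points and retains convergence to M-stationarity. For $m=\kappa$ it has neither bifurcation nor index shift at such points. For $m=0$ we extend the lower bound to nonlinear regularizations, assuming uniform LICQ and convergence to M-stationarity.

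**Keywords.** Auxiliary variables; Bifurcation; Complementarity constraints; Lower bounds; Regularization; Sign constraints.

## 1. Introduction

Our subject is the mathematical program with complementarity constraints

$$\text{MPCC}:\quad \min_x f(x)\quad\text{s.t.}\quad F(x)=(F_1(x),F_2(x))\in\mathbb L$$

with

$$\mathbb L=\{z=(a,b)\in\mathbb R^\kappa\times\mathbb R^\kappa \mid a_j\ge0,\ b_j\ge0,\ a_jb_j=0,\ j=1,\dots,\kappa\},$$

where $f\in C^2(\mathbb R^n,\mathbb R)$ and $F_1,F_2\in C^2(\mathbb R^n,\mathbb R^\kappa)$. Kadrani, Dussault and Benchakroun [4] replace the $j$-th complementarity pair by

$$a_j+t\ge0,\quad b_j+t\ge0,\quad (a_j-t)(b_j-t)\le0, \tag{1.1}$$

where $t>0$ is small. Lämmel and Shikhman [7] treat the resulting problem as a mathematical program with sign constraints (MPSiC). They show that it inherits LICQ, and that its T- and M-stationary points converge to C- and M-stationary points of MPCC, respectively. They also find a defect. In their Examples 4.2 and 4.3, where $\kappa=1$, a nondegenerate minimizer stably splits into two minimizers and a saddle point. They point out that this obstructs a well-posedness theory.

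One may try to repair (1.1) by adding constraints, by coupling different pairs, or by introducing auxiliary variables. We study what such repairs can achieve among the admissible schemes of Definition 2.2.

- **Lower bound.** Every admissible polyhedral scheme with $m\le\kappa$ auxiliary variables stably splits some nondegenerate minimizer, along a sequence $t\to0$, into at least $3^{\kappa-m}$ T-stationary points. These include $2^{\kappa-m}$ local minimizers (Theorem 3.1). The number of constraints and their coupling are arbitrary.
- **Sharpness.** For every $m$, an explicit scheme has at most these numbers of points near any nondegenerate C-stationary point satisfying the generic condition NDC4. It retains convergence to M-stationarity. For $m=\kappa$, each such point is approximated by exactly one T-stationary point, of the same index (Theorems 4.1 and 4.2).
- **Nonlinear schemes.** For $m=0$, the bounds $3^\kappa$ and $2^\kappa$ also hold for nonlinear admissible schemes with uniform LICQ and convergence to M-stationarity. Here they hold at every nondegenerate minimizer whose pairs are all biactive (Theorem 5.1).

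Thus, in the polyhedral class, each of the first $\kappa$ auxiliary variables divides the optimal worst-case count by exactly three. Sharing a variable between several pairs cannot do better. The trade-off for nonlinear schemes with $0<m<\kappa$ is not settled here.

The closest earlier work analyzes individual schemes. The Scholtes regularization [11] is generically free of bifurcation [6], but limits of its Karush-Kuhn-Tucker points need only be C-stationary. The disjunctive regularization [8] describes the Kanzow-Schwartz set [5] by max-type constraints, which lie outside the MPSiC class, and generically preserves indices. Our construction lifts a shifted Kanzow-Schwartz set to an MPSiC feasible set, and Theorem 4.2 is modeled on the well-posedness results of [6, 8]. Auxiliary variables have been used before to lift MPCC [12], to reformulate or-constraints [9], and to let the solver steer the relaxation parameter, see the survey [10]. We know of no earlier lower bound on bifurcation in terms of their number.

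Section 2 fixes the class of schemes. Section 3 proves the lower bound, Section 4 gives the construction, and Section 5 treats nonlinear schemes.

Differentials are row vectors, and we identify a linear form with its differential. A *$z$-form* is a linear form $\rho=\sum_j(\rho_{1,j}a_j+\rho_{2,j}b_j)$ that does not involve auxiliary variables. The Euclidean norm is $|\cdot|$.

## 2. Sign Constraints and Regularization Schemes

We first recall the notions of [7]. An MPSiC consists in minimizing a function $\varphi$ over a set

$$K=\{w\mid g_i(w)\ge0,\ i\in I,\ \ H_l(w)G_l(w)\le0,\ l=1,\dots,k\},$$

where $I$ is finite and all functions are $C^2$. The *constraint functions* $g_i,H_l,G_l$ are *active* where they vanish. MPSiC-LICQ means that the differentials of the active functions are linearly independent.

A sign constraint is in *state* $+$ if $H_l\ge0\ge G_l$, and in state $-$ if $H_l\le0\le G_l$. If both hold, it is *biactive*, or in state $0$. If $H_l(w)=0\ne G_l(w)$, the constraint locally reduces to $-\operatorname{sgn}(G_l(w))H_l\ge0$, and likewise with the factors exchanged. These inequalities and the active $g_i\ge0$ are the *one-sided* constraints at $w$. We write them as $c\ge0$.

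**Definition 2.1 (Normals and stationarity).** A row vector $\xi$ is a *W-normal* to $K$ at $w$ if

$$\xi=\sum_{c\text{ one-sided}}\mu_cDc(w)+\sum_{l\text{ biactive}}\big(\alpha_lDH_l(w)+\beta_lDG_l(w)\big),\qquad \mu_c\ge0 .$$

It is a *T-*, *M-*, or *S-normal* if, in addition, $\alpha_l\beta_l\ge0$, $\alpha_l\beta_l=0$, or $\alpha_l=\beta_l=0$, respectively, for all biactive $l$. The point $w$ is T- or M-stationary if $D\varphi(w)$ is a T- or M-normal, respectively.

A T-stationary point is *nondegenerate* if MPSiC-LICQ holds, no multiplier of an active function vanishes, and the Hessian of the Lagrange function is nonsingular on the common kernel of the active differentials. Its *T-index* is the number of negative eigenvalues of this restriction plus the number of biactive sign constraints.

**Lemma 2.1 (Restricted minimizers).** *Restrict $K$ by setting some constraint functions to zero and by prescribing the state $+$ or $-$ for some other sign constraints. Let $w$ be a local minimizer of $\varphi$ on the restricted set, and let MPSiC-LICQ hold at $w$.*

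*a) $D\varphi(w)$ is a combination of the active differentials. Among the constraints with no function set to zero, the one-sided ones have $\mu_c\ge0$. The biactive ones have $\alpha_l\beta_l\le0$ if a state is prescribed, and $\alpha_l=\beta_l=0$ otherwise.*

*b) If the restriction only sets one-sided constraints with $\mu_c>0$ to zero, then $w$ is a local minimizer on $K$.*

*Proof.* Complete the active functions to local coordinates. The feasible sets become products, and the multipliers become partial derivatives of $\varphi$. Varying one coordinate at a time gives a). In b), lowering the coordinates $c$ to zero preserves feasibility and does not increase $\varphi$ near $w$. □

Next, we recall the MPCC notions, see [3, 6, 7]. MPCC-LICQ holds at a feasible $\bar x$ if the $DF_{i,j}(\bar x)$ with $F_{i,j}(\bar x)=0$ are linearly independent. The point is *C-stationary* if

$$Df(\bar x)=\sum_{i,j}\bar\rho_{i,j}DF_{i,j}(\bar x),\qquad \bar\rho_{i,j}F_{i,j}(\bar x)=0,\qquad \bar\rho_{1,j}\bar\rho_{2,j}\ge0\quad\text{for all }i,j.$$

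The pair $j$ is *biactive* if $F_{1,j}(\bar x)=F_{2,j}(\bar x)=0$. It is *positive* or *negative* if both of its multipliers are. A C-stationary point without negative pairs is *M-stationary*.

Nondegeneracy requires MPCC-LICQ, nonzero biactive multipliers, and a nonsingular restricted Hessian of the Lagrange function. Condition NDC4 asks that the multipliers of the other vanishing $F_{i,j}$ be nonzero too. These properties are generic [3, 6]. The *C-index* is the number of negative eigenvalues of the restricted Hessian plus the number of negative pairs. A nondegenerate local minimizer is strict, and its biactive pairs are positive.

A *scheme with $m$ auxiliary variables* is a family of MPSiC feasible sets $K_t\subset\mathbb R^{2\kappa}\times\mathbb R^m$, for small $t>0$, whose number of constraints does not depend on $t$. Its points are written $w=(z,y)$. It regularizes MPCC by

$$\mathrm R(t):\quad\min_{x,y}\ f(x)+\langle d_t,(x,y)\rangle\quad\text{s.t.}\quad(F(x),y)\in K_t .$$

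The *tilt* $d_t$ is any family of vectors tending to zero, possibly $d_t=0$. It can break ties in $y$, or model a vanishing error in the stationarity equation.

**Definition 2.2 (Admissible schemes).** A scheme is *admissible* if the following conditions hold.

- **A1:** The $z$-projection of $K_t$ is within Hausdorff distance $\varepsilon_t$ of $\mathbb L$, where $0<\varepsilon_t\to0$. For each $R$, the variable $y$ is bounded on $K_t\cap\{|z|\le R\}$, uniformly in $t$.
- **A2:** MPSiC-LICQ holds throughout $K_t$.
- **A3:** For every MPCC and every tilt, if $(x^t,y^t)$ are T-stationary for $\mathrm R(t)$ along a sequence $t\to0$, $x^t\to\bar x$, and MPCC-LICQ holds at $\bar x$, then $\bar x$ is C-stationary.

We sometimes use a further condition.

- **A4:** If the points in A3 are M-stationary, then so is $\bar x$.

A scheme is *polyhedral* if its constraint functions are affine, their linear parts do not depend on $t$, and their constant terms tend to zero.

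Conditions A2–A4 abstract Theorems 4.1 and 4.2 of [7]. The regularization (1.1) is polyhedral and satisfies A1–A4. This is the case $m=0$ of Theorem 4.1 below.

## 3. Lower Bound for Polyhedral Schemes

**Theorem 3.1 (Unavoidable bifurcation).** *Let an admissible polyhedral scheme with $m\le\kappa$ auxiliary variables be given. There exist a sequence $\mathcal T$ of parameters tending to zero and an MPCC with $n=2\kappa$ with the following properties.*

*a) The MPCC has a nondegenerate local minimizer $\bar x$ with NDC4 and $p\ge\kappa-m$ biactive pairs.*

*b) For every tilt and all small $t\in\mathcal T$, the problem $\mathrm R(t)$ has T-stationary points $(x^{t,\omega},y^{t,\omega})$, $\omega\in\{+,0,-\}^p$. The $3^p$ points $x^{t,\omega}$ are distinct and converge to $\bar x$.*

*c) At the point indexed by $\omega$, the number of biactive sign constraints with nonzero multipliers equals the number of zeros in $\omega$. The $2^p$ points with $\omega\in\{+,-\}^p$ are local minimizers of $\mathrm R(t)$.*

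*These properties persist, with a nearby minimizer, under all sufficiently small $C^2$-perturbations of $f,F_1,F_2$.*

The proof examines the pairs one at a time. Each pair either uses up an auxiliary variable, or reveals a sign constraint that triples the number of stationary points. Condition A3 is needed only for the zero tilt.

For $r\in(1,2)^\kappa$ and $B\subset\{1,\dots,\kappa\}$, let $K_t^B$ be $K_t$ with the additional inequalities $b_j\ge r_j$, $j\in B$.

**Lemma 3.1 (Exact sign conditions).** *There exist $r$ and a sequence $\mathcal T$ tending to zero such that, for $t\in\mathcal T$, we have $\varepsilon_t<1$ and:*

*a) MPSiC-LICQ holds throughout every $K_t^B$.*

*b) If a $z$-form $\rho$ is a T-normal to $K_t$ at $w$, then $\rho_{1,j}\rho_{2,j}\ge0$ for all $j$. Moreover, $\rho_{2,j}=0$ whenever $b_j(w)\ge r_j$.*

*Proof.* Start with any sequence for which $\varepsilon_t<1$. By A2, a failure of a) makes a nontrivial combination $\sum\gamma_jb_j$ of the active new inequalities constant on the zero set of the other active functions. For each $t$ and each active set, this confines $r$ to a hyperplane. Choose $r$ outside these countably many hyperplanes.

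Assign to each point of $K_t$ the vector of signs of all $g_i,H_l,G_l$ and $b_j-r_j$. Pass to a subsequence $\mathcal T$ along which the set of occurring sign vectors is constant. The T-normals at a point depend only on its sign vector.

The points with a given sign vector form a dense subset of a polyhedron with fixed matrix and bounded right-hand side. By Hoffman's bound [1], the distance from the origin to a nonempty polyhedron is at most the constraint violation at the origin times a constant depending only on the matrix. Hence the sign vector of $w$ is realized by a bounded sequence of points of $K_{t'}$, $t'\in\mathcal T$.

These points are T-stationary for $F=\mathrm{id}$, $f=\rho$, and the zero tilt. By A3, an accumulation point of their $z$-components is C-stationary. Its multipliers are the coefficients of $\rho$, which gives b). □

Fix $t\in\mathcal T$ and omit it from the notation. Let $\mathcal G$ be the finite list consisting of $b_1,\dots,b_\kappa$ and the linear parts of all constraint functions. This list does not depend on $t$.

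**Definition 3.1 (Faces).** Let $\lambda$ be a $z$-form with $\lambda_{2,j}=0$ for $j\in B$. Let $E$ be the common zero set of some constraint functions of $K$, called *frozen*. A connected component $\Phi$ of $K^B\cap E$ is a *$(B,\lambda)$-face* if, at every point of $\Phi$:

- $\lambda$ is a T-normal to $K$, with nonzero multipliers exactly for the frozen functions;
- no biactive sign constraint has exactly one frozen factor.

The pair $j$ is *free* if $j\notin B$ and $\lambda_{1,j}=\lambda_{2,j}=0$.

Every component of $K$ is an $(\emptyset,0)$-face with nothing frozen.

We call a $z$-form $\rho$ *normal to $\Phi$* at $w$ if it is a combination of the differentials active for $K^B$ at $w$, and the multipliers of the unfrozen functions obey the sign rules of a T-normal. Let $\nu_j\ge0$ be the multiplier of $b_j\ge r_j$, with $\nu_j=0$ if this inequality is inactive. For small $\theta>0$, the form $\lambda+\theta(\rho-\sum_{j\in B}\nu_jb_j)$ is then a T-normal to $K$. Lemma 3.1 yields

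$$\rho_{1,j}\rho_{2,j}\ge0\quad\text{for free }j,\qquad\qquad \rho_{2,j}=\nu_j\quad\text{for }j\in B. \tag{3.1}$$

A face is a finite union of polyhedra. Thus a $z$-form that is bounded below on $\Phi$ attains its minimum, and is normal to $\Phi$ there by Lemma 2.1. For free $j$, (3.1) excludes this for $\pm(a_j-b_j)$. Since $a_j,b_j\ge-\varepsilon_t$, we obtain:

$$a_j\text{ and }b_j\text{ are unbounded above on }\Phi\text{ for every free }j. \tag{3.2}$$

We produce smaller faces by *freezing*. Let $\rho$ be normal to $\Phi$ at $w$, with $\rho_{2,j}=0$ for $j\in B$. Then $\nu=0$ by (3.1). Freeze, in addition, all functions for which $\rho$ has a nonzero multiplier. Let $\Phi'\subset\Phi$ be the component of $w$ in the resulting smaller set. The form $\rho$ is constant on $\Phi'$ and, by Lemma 3.1a), has the same multipliers at all its points. Suppose that:

> $(*)$ At every point of $\Phi'$, the form $\rho$ is normal to $\Phi$, and the two multipliers of each previously unfrozen biactive sign constraint are both zero or both nonzero.

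Then $\Phi'$ is a $(B,\lambda+\theta\rho)$-face, provided $\theta>0$ is so small that the nonzero multipliers of $\lambda$ keep their signs. Since $\mathcal G$ has finitely many independent subfamilies, we can and do choose $\theta$ depending only on $\lambda$ and $\rho$.

**Lemma 3.2 (Dichotomy).** *Let $j$ be free for a $(B,\lambda)$-face $\Phi$. At least one of the following holds.*

*(i) $\Phi$ contains a $(B\cup\{j\},\lambda-\theta a_j)$-face, obtained by freezing at least two more functions.*

*(ii) There are $\tau\in\mathbb R$ and $\gamma\ne0$ such that a factor of some sign constraint equals $\gamma(a_j-\tau)$ on $E$, and $a_j\le\tau$ on $\Phi\cap\{b_j\ge r_j\}$.*

*Proof.* The set $\Phi\cap\{b_j\ge r_j\}$ is nonempty by (3.2). On it, $|a_j|\le\varepsilon_t$ by A1. Let $a_j$ attain its maximum $\tau$ over this set at $w$. The component of $w$ in this set is a $(B\cup\{j\},\lambda)$-face. Apply freezing to it with $\rho=-a_j$. All points of the resulting set are maximizers, so Lemma 2.1 gives $(*)$.

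At least one function is newly frozen, since $a_j$ is not constant on $E$. If two or more are, then (i) holds. If exactly one is, it equals $\gamma(a_j-\tau)$ on $E$ for some $\gamma\ne0$. Were it some $g_i$, its multiplier would be positive, so that $\gamma<0$. Then $g_i\ge0$ would bound $a_j$ above on all of $\Phi$, contrary to (3.2). Hence it is a factor of a sign constraint, and (ii) holds. □

Property (ii) passes to all faces obtained later. Although it concerns only one factor of the sign constraint, it forces a bifurcation.

**Lemma 3.3 (Splitting).** *There is $\delta>0$, depending only on $\mathcal G$, with the following property. Let $j$ be free for a $(B,\lambda)$-face $\Phi$, let (ii) hold, and put $\rho=a_j+\delta b_j$. Then freezing yields three $(B,\lambda+\theta\rho)$-faces $\Phi_+,\Phi_0,\Phi_-\subset\Phi$ with pairwise disjoint projections to the $(a_j,b_j)$-plane. The number of sign constraints with both factors frozen increases by one for $\Phi_0$ and is unchanged for $\Phi_\pm$.*

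*Proof.* Consider the nonzero coefficients that occur when a coordinate $a_i$ or $b_i$ is expanded in an independent subfamily of $\mathcal G$ whose span contains it. There are finitely many. Choose $\delta$ such that $\delta|\eta|<|\eta'|$ for any two of them.

Write the sign constraint in (ii) as $HG\le0$, with $H=\gamma(a_j-\tau)$ on $E$. Changing the signs of both factors if necessary, we may assume $\gamma>0$. Let $P_s$ be the part of $\Phi$ on which this constraint is in state $s\in\{+,0,-\}$.

*Step 1: Neither $H$ nor $G$ is frozen, and $P_0\neq\emptyset$.* By (3.2), $\Phi$ contains a point with $H>0$ and a point $w'$ with $b_j>r_j$. By (ii), $H(w')\le0$. Thus $H$ is not frozen and vanishes somewhere on the connected set $\Phi$. By Definition 3.1, $G$ is not frozen either.

If $w'\notin P_-$, then $H(w')=0>G(w')$. By LICQ we could increase $H$ slightly while keeping all other active functions at zero. This would contradict (ii). Hence the closed sets $P_+$ and $P_-$ are both nonempty. They cover $\Phi$, so $P_0=P_+\cap P_-\ne\emptyset$.

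*Step 2: Signs of the multipliers.* By A1, $\rho$ is bounded below. Let $w$ be any minimizer of $\rho$ on $P_s$. By Lemma 2.1,

$$\rho=\alpha DH+\beta DG+\xi,$$

where multipliers of inactive functions are zero, and $\xi$ combines the other active differentials, with the sign rules of an S-normal for the unfrozen ones.

Suppose $H(w)=0$. Modulo frozen differentials, $a_j=\gamma^{-1}DH$. So $b_j=(\rho-a_j)/\delta$ is also a combination of active differentials. If $\eta$ is its coefficient at $DH$, the choice of $\delta$ gives

$$\alpha=\gamma^{-1}+\delta\eta>0 .$$

Suppose that, in addition, $G(w)=0$. If $\beta\le0$, then $\rho-Na_j$ is normal to $\Phi$ for large $N$, because its multipliers at $H$ and $G$ are $\alpha-N/\gamma<0$ and $\beta$. Then (3.1) gives $(1-N)\delta\ge0$, which is false. Hence $\beta>0$.

For $s=\pm$, Lemma 2.1 would require $\alpha\beta\le0$ at a minimizer in $P_0$. So no minimizer on $P_\pm$ lies in $P_0$. Moreover, $H<0$ at all minimizers on $P_-$, since $H=0<G$ would require $\alpha\le0$. In all three cases, $\rho$ is normal to $\Phi$ at every minimizer on $P_s$.

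*Step 3: The three faces.* Obtain $\Phi_s$ by freezing at a minimizer on $P_s$. For $s=0$, both $H$ and $G$ become frozen, so $\Phi_0\subset P_0$. For $s=\pm$, the nonempty closed set $\Phi_s\cap P_s$ consists of minimizers and therefore misses $P_0$. It is thus also open in $\Phi_s$, and $\Phi_s\subset P_s$ follows.

Consequently, all points of $\Phi_s$ minimize $\rho$ on $P_s$. Step 2 gives $(*)$ and the assertion on frozen factors. Finally, $a_j<\tau$ on $\Phi_-$, whereas $a_j\ge\tau$ on $\Phi_+\cup\Phi_0$. The value of $\rho$ on $\Phi_+$ is strictly smaller than on $\Phi_0$. So the projections are disjoint. □

*Proof of Theorem 3.1.*

*Step 1: Construction of $3^p$ faces.* Start from a component of $K_t$ and go through $j=1,\dots,\kappa$. If alternative (i) of Lemma 3.2 holds, pass to the smaller face, thereby adding $j$ to $B$. Otherwise keep the face and put $j$ into a set $J$. At the end, every $j\in J$ is free and satisfies (ii).

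Now apply Lemma 3.3 for each $j\in J$, in increasing order, to all current faces. We obtain $(B,\lambda)$-faces $X^t_\omega$, $\omega\in\{+,0,-\}^J$, with pairwise disjoint $z$-projections. They share the form

$$\lambda=-\sum_{j\in B}\theta_ja_j+\sum_{j\in J}\theta_j(a_j+\delta b_j),\qquad\theta_j>0,$$

which depends only on $B$. After shrinking $\mathcal T$, the set $B$, and hence $\lambda$, is independent of $t$. Put $p=|J|$.

*Step 2: We show $|B|\le m$.* On the face with $\omega=(0,\dots,0)$, every pair has contributed at least two frozen functions. So there are at least $2\kappa$ linearly independent frozen differentials. If $\sum_{j\in B}\gamma_jb_j$ lies in their span, it is normal to the face with $\nu=0$, and (3.1) gives $\gamma_j=0$ for all $j\in B$. The frozen differentials and the $b_j$, $j\in B$, are therefore linearly independent. Thus

$$2\kappa+|B|\le2\kappa+m,\qquad\text{i.e.}\qquad p\ge\kappa-m .$$

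*Step 3: The MPCC.* Take $F=\mathrm{id}$ and

$$f(z)=\lambda(z)+\sum_{j\in B}(b_j-3)^2 .$$

Let $\bar x$ be given by $a=0$, $b_j=0$ for $j\in J$, and $b_j=3$ for $j\in B$. Let $U$ be the closed cube of side one centered at $\bar x$. Then $\bar x$ is the unique minimizer on $\mathbb L\cap U$. It is nondegenerate and satisfies NDC4.

After a small $C^2$-perturbation, $z=F(x)$ is still a coordinate system near $U$. In these coordinates only the objective has changed, and by a $C^2$-small amount. It remains increasing in $a_j,b_j$, $j\in J$, and strongly convex in $(b_j)_{j\in B}$. Its unique minimizer $\tilde z$ on $\mathbb L\cap U$ therefore differs from $\bar x$ only in $(b_j)_{j\in B}$, and only slightly. This minimizer satisfies a), and the differential of the objective at $\tilde z$ is close to $\lambda$. We continue with this perturbed problem, which includes the unperturbed one.

*Step 4: The faces approach $\tilde z$.* Each of the forms $a_j$, $j\in B$, and $a_j+\delta b_j$, $j\in J$, is a combination of frozen differentials with coefficients from a finite set. Since the constant terms tend to zero, so do the values of these forms on $X_\omega^t$. By A1, all $a_j$, and the $b_j$ with $j\in J$, tend to zero uniformly on $X^t_\omega$.

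Next, minimize $\sum_{j\in B}(b_j-\tilde b_j)^2$ over $X_\omega^t$. The minimum is attained, as projections of polyhedra are closed. At a minimizer, (3.1) gives $2(b_j-\tilde b_j)=\nu_j\ge0$. Hence $b_j>r_j$, so $\nu_j=0$ and $b_j=\tilde b_j$ for $j\in B$. Thus $X_\omega^t$ contains points whose $z$-components tend to $\tilde z$.

*Step 5: The stationary points.* Let $w^{t,\omega}$ minimize the objective of $\mathrm R(t)$ over the compact set $X_\omega^t\cap\{z\in U\}$. By A1 and Step 4, its $z$-component tends to $\tilde z$. For small $t$ it is therefore a local minimizer on $X_\omega^t$, and the inequalities $b_j\ge r_j$, $j\in B$, are inactive.

By Lemma 2.1, the differential of the objective is a combination of the active differentials, with the sign rules of an S-normal for the unfrozen functions. This differential is close to $\lambda$. Since $\mathcal G$ is finite, its multipliers are close to those of $\lambda$, uniformly in $t$. So the frozen multipliers have the same strict signs as for $\lambda$, and $w^{t,\omega}$ is T-stationary.

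The biactive sign constraints with nonzero multipliers are those with both factors frozen, one for each zero in $\omega$. If $\omega$ has no zero, all frozen constraints are one-sided with positive multipliers, and Lemma 2.1b) applies. The $x$-components are distinct by Step 1. □

If the point indexed by $\omega$ is nondegenerate, its T-index is the number of zeros in $\omega$, because it minimizes the objective on the manifold where all active functions vanish. For such points, an index shift of at least $\kappa-m$ is therefore unavoidable as well.

## 4. A Scheme Attaining the Lower Bound

Let $0\le m\le\kappa$. For $j>m$ we keep (1.1). For $j\le m$ we make the corner of the sign constraint a variable:

$$a_j+t\ge0,\quad b_j\ge0,\quad t-y_j\ge0,\quad(a_j-y_j)(b_j-y_j)\le0 . \tag{4.1}$$

The lower bounds on $a_j$ and $b_j$ are chosen to be different so that LICQ holds.

**Theorem 4.1 (Convergence).** *This scheme is polyhedral and satisfies A1–A4.*

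*Proof.* The set $K_t$ is a product of blocks, one for each pair, and is clearly polyhedral. We omit the index $j$. The block (4.1) projects onto $\{a\ge-t,\ b\ge0,\ \min(a,b)\le t\}$, and $|y|\le t$ on it. This projection and the block (1.1) are within distance $O(t)$ of the planar complementarity set, so A1 holds.

In (4.1), put $H=a-y$ and $G=b-y$, and let $\mu_1,\mu_2,\mu_3$ be the multipliers of the three inequalities. A T-normal $(\rho_1,\rho_2,d)$ satisfies

$$\rho_1=\mu_1+\alpha,\qquad\rho_2=\mu_2+\beta,\qquad d=-\mu_3-\alpha-\beta. \tag{4.2}$$

The block is the union of two pointed polyhedra, one for each state $\pm$. Their vertices, and the consequences of (4.2) there, are as follows.

| Vertex $(a,b,y)$ | Active functions | Conditions on a T-normal |
|---|---|---|
| $(-t,0,-t)$ | $a+t,\ b,\ H$ | $d\ge0,\ \rho_1\ge-d,\ \rho_2\ge0$ |
| $(-t,0,0)$ | $a+t,\ b,\ G$ | $d\le0,\ \rho_1\ge0,\ \rho_2\ge0$ |
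| $(0,0,0)$ | $b,\ H,\ G$ | $\rho_1(\rho_1+d)\le0$ |
| $(-t,t,t)$ | $a+t,\ t-y,\ G$ | $0\le\rho_2\le-d$ |
| $(t,0,t)$ | $b,\ t-y,\ H$ | $0\le\rho_1\le-d$ |
| $(t,t,t)$ | $t-y,\ H,\ G$ | $(\rho_1,\rho_2)=(\alpha,\beta),\ \alpha\beta\ge0,\ \rho_1+\rho_2\le-d$ |

The block (1.1) has the vertices $(-t,t)$ and $(t,-t)$, where $\rho_1,\rho_2\ge0$, and the vertex $(t,t)$, where $(\rho_1,\rho_2)=(\alpha,\beta)$.

For every point of a block, a polyhedron containing it has a vertex at which all its active functions remain active. The active differentials are independent at each vertex, which proves A2. Also, a T- or M-normal at the point is one at that vertex, with the same multipliers.

Let $(x^t,y^t)$ be as in A3. Then

$$Df(x^t)+o(1)=\sum_{i,j}\rho^t_{i,j}DF_{i,j}(x^t),$$

where the $\rho^t_{i,j}$ come from T-normals to the blocks with $d\to0$. If $F_{i,j}(\bar x)>0$, all functions involving $F_{i,j}$ are eventually inactive, so $\rho^t_{i,j}=0$. By MPCC-LICQ, $\rho^t$ converges to multipliers $\bar\rho$ at $\bar x$. The vertex conditions give $\bar\rho_{1,j}\bar\rho_{2,j}\ge0$, which is A3. A negative pair can arise only from the vertex $(t,t,t)$ or $(t,t)$ with $\alpha\beta>0$. This proves A4. □

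**Theorem 4.2 (Exact count and index tracing).** *Use this scheme with the objective $f(x)+t\sum_{j\le m}y_j$. Let $\bar x$ be a nondegenerate C-stationary point with NDC4 and C-index $CI$. Let $q$ be the number of its positive pairs with $j>m$. Then $\bar x$ has a neighborhood $U$ such that, for all small $t$, the problem $\mathrm R(t)$ has exactly $3^q$ T-stationary points with $x\in U$. They are nondegenerate and satisfy $|x-\bar x|=O(t)$. For $i=0,\dots,q$, exactly $\binom qi2^{q-i}$ of them have T-index $CI+i$.*

*Proof.* If $U$ and $t$ are small, MPCC-LICQ implies that the vector $\rho$ of any such point is close to $\bar\rho$. Its components belonging to the vanishing $F_{i,j}(\bar x)$ are thus bounded away from zero. We determine the active functions, first for $j\le m$, where $d=t>0$.

- For a positive pair, only the first row of the table is possible. The multipliers $\mu_1=\rho_1+t$, $\mu_2=\rho_2$, $\alpha=-t$ are nonzero, so $(a,b,y)=(-t,0,-t)$.
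- For a negative pair, only the last row is possible. Here $\alpha,\beta<0<\mu_3$, so $(a,b,y)=(t,t,t)$.
- If $F_{2,j}(\bar x)>0$, then $\mu_2=\beta=0$ and $\alpha=-t-\mu_3<0$. Hence $a=y$ and $\rho_1=\mu_1-t-\mu_3$. It follows that $a=y=-t$ if $\bar\rho_{1,j}>0$, and $a=y=t$ if $\bar\rho_{1,j}<0$.
- If $F_{1,j}(\bar x)>0$, the same argument gives $b=y=0$ if $\bar\rho_{2,j}>0$, and $b=y=t$ if $\bar\rho_{2,j}<0$.

Now let $j>m$. A positive pair lies at one of the three vertices of (1.1), and a negative pair lies at $(t,t)$. For a non-biactive pair, the component vanishing at $\bar x$ equals $-t$ if its multiplier is positive, and $t$ if it is negative.

This leaves $3^q$ possible active sets. Each fixes $y$ and prescribes values in $\{-t,0,t\}$ for exactly those $F_{i,j}$ that vanish at $\bar x$. By nondegeneracy, the implicit function theorem applies to the Lagrange system of this equality-constrained problem at $t=0$. It gives a locally unique solution within $O(t)$ of $(\bar x,\bar\rho)$.

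Conversely, this solution is feasible for $\mathrm R(t)$ and has the prescribed active set. By (4.2) and its analogue for (1.1), its multipliers are nonzero and have the required signs. Its restricted Hessian tends to that of $\bar x$, so it is nonsingular and has the same number of negative eigenvalues. Its biactive sign constraints belong to the negative pairs and to those positive pairs $j>m$ that lie at $(t,t)$. Counting the choices with $i$ pairs of the latter kind completes the proof. □

Since $q\le\kappa-m$, at most $3^{\kappa-m}$ T-stationary points occur, at most $2^{\kappa-m}$ of them are local minimizers, and the index shifts by at most $\kappa-m$. So Theorem 3.1 is sharp for every $m$. For $m=\kappa$ we obtain local uniqueness and equal indices.

**Example 4.1 (Removing the bifurcation).** Examples 4.2 and 4.3 of [7] minimize $(x_1+1)^2+(x_2+1)^2$ subject to $x\in\mathbb L$. The regularization (1.1) has the minimizers $(-t,t)$ and $(t,-t)$ and the saddle point $(t,t)$. Use (4.1) instead, add $ty$ to the objective, and let $t<1$. Then $\rho_1,\rho_2,d>0$ at every feasible point. By the table, $(-t,0,-t)$ is the only T-stationary point. □

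## 5. Nonlinear Schemes without Auxiliary Variables

Let $m=0$. The constraint functions may now be nonlinear and may depend arbitrarily on $t$. We need a uniform version of A2, which (1.1) clearly satisfies.

- **A5:** For each $R$, the smallest singular value of the matrix of normalized active differentials is bounded away from zero, uniformly for small $t$ and $z\in K_t$ with $|z|\le R$.

**Theorem 5.1 (Nonlinear lower bound).** *Let an admissible scheme with $m=0$ satisfy A4 and A5. Let $\bar x$ be a nondegenerate local minimizer of an MPCC at which all $\kappa$ pairs are biactive. For every tilt and all small $t$, the problem $\mathrm R(t)$ has $3^\kappa$ distinct T-stationary points $x^{t,\omega}\to\bar x$, $\omega\in\{+,0,-\}^\kappa$. The number of biactive sign constraints at $x^{t,\omega}$ is the number of zeros in $\omega$. The $2^\kappa$ points with $\omega\in\{+,-\}^\kappa$ are local minimizers.*

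The main task is to find a point at which $\kappa$ sign constraints are biactive simultaneously. We begin with the multipliers.

**Lemma 5.1 (Limiting normals).** *Along a sequence $t\to0$, let $z^t\in K_t$ be bounded, and let W-normals $\rho^t$ at $z^t$ converge to $\rho$.*

*a) If the $\rho^t$ are T-normals, then $\rho_{1,j}\rho_{2,j}\ge0$ for all $j$. If they are M-normals, then $\rho$ also has no negative pair.*

*b) If all pairs of $\rho$ are positive, then eventually $\alpha^t_l\beta^t_l>0$ for every biactive $l$.*

*c) If $\rho$ has a negative pair, then eventually $\alpha^t_l\beta^t_l>0$ for some biactive $l$.*

*Proof.* For a), apply A3 and A4 with $F=\mathrm{id}$, $f=\rho$, and the tilt $\rho^t-\rho$.

For b) and c), it suffices to find the conclusion on a subsequence of any given subsequence. We may therefore assume that the signs of all constraint functions at $z^t$ are constant, and that the normalized active differentials converge to unit vectors $\hat c,\hat H_l,\hat G_l$. By A5, the correspondingly rescaled multipliers converge, say to $\mu_c,\alpha_l,\beta_l$. Part a) applies to every fixed combination of the limit vectors that obeys the T- or M-sign rules.

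Let $\rho_{1,j}\rho_{2,j}>0$, and suppose that $\hat H_l$ or $\hat G_l$ has a nonzero $j$-th pair, say $\hat H_l$. Since $\pm\hat H_l$ are limits of M-normals, this pair lies on an axis. By symmetry, let it be $(s,0)$ with $s\ne0$.

For any limit vector $v$ belonging to another constraint, $v+N\hat H_l$ is a limit of T-normals for all real $N$. By a), $v_{2,j}=0$. Hence only $\hat G_l$ contributes to $\rho_{2,j}\neq0$, and its $j$-th pair must be $(0,s')$ with $s'\ne0$. The same argument now gives $v_{1,j}=0$. Thus

$$(\rho_{1,j},\rho_{2,j})=(\alpha_ls,\ \beta_ls').$$

Applying a) to $\hat H_l+\hat G_l$ gives $ss'>0$, and so $\alpha_l\beta_l>0$.

This proves b), since every $\hat H_l$ is nonzero. In c), the sum $\sum\mu_c\hat c$ is a limit of M-normals and has no negative pair. So some $\hat H_l$ or $\hat G_l$ contributes to the negative pair of $\rho$, and the argument applies again. □

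We use Lebesgue's covering theorem [2, Chapter IV]: if a $\kappa$-dimensional cube has a finite closed cover in which each point lies in at most $\kappa$ members, then some member meets two opposite facets. By compactness and shrinking, the same holds for relatively open covers.

**Lemma 5.2 (Simultaneous biactivity).** *For each $R>0$ and all small $t$, some $z\in K_t$ with $|z|\le R$ has at least $\kappa$ biactive sign constraints.*

*Proof.* Let $\mathbb B=\{|z|\le R\}$, $h=R/(4\sqrt\kappa)$, $Q=[-h,h]^\kappa$, and $u=a-b$. On $\mathbb L$ we have $|z|=|u|$ and $a_j+b_j=|u_j|$. Hence, for all $z$,

$$|z|\le|u|+3\operatorname{dist}(z,\mathbb L),\qquad a_j+b_j\le|u_j|+3\operatorname{dist}(z,\mathbb L). \tag{5.1}$$

A *branch* of $K_t$ is obtained by prescribing a state $\pm$ for every sign constraint. It is described by smooth inequalities that satisfy LICQ.

*Step 1: For small $t$, no connected subset of a branch within $\mathbb B$ contains both a point with $u_j\ge h/2$ and a point with $u_j\le-h/2$.*

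Nonnegative combinations of the active differentials of a branch are W-normals with all $\alpha_l\beta_l\le0$. By Lemma 5.1c), there is $\gamma>0$ such that, for small $t$, their distance from the form $-(a_j+b_j)$ exceeds $\gamma$ at all points of the branch in $2\mathbb B$. By cone duality and LICQ, each such point has a unit direction that strictly increases all active inequalities and increases $a_j+b_j$ at a rate above $\gamma$. A partition of unity gives a smooth vector field of norm at most one with these two properties.

Move a connected set violating the claim along this field for time $h/4$. It stays in the branch and in $2\mathbb B$, and $u_j$ changes by less than $h/2$. So the image contains a point with $u_j=0$. There, (5.1) gives

$$\gamma h/4-2\varepsilon_t\le a_j+b_j\le3\varepsilon_t,$$

which is impossible for small $t$.

*Step 2: Construction of a section over $Q$.* By Lemma 5.1a), for small $t$ no nonzero form $\sum\chi_ju_j$ is a T-normal at a point of $K_t\cap\mathbb B$. Fix a small $t$ and a point $z^0\in K_t$ with $|z^0|\le\varepsilon_t$. For $\eta>0$, put

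$$K^\eta=\{z\in\mathbb B\mid g_i(z)\ge0,\ H_l(z)G_l(z)\le\eta\ \text{ for all }i,l\}.$$

We claim that, for small $\eta$ and all $z\in K^\eta$, the equation

$$\sum_j\chi_jDu_j=\sum_{g_i(z)=0}\mu_iDg_i-\sum_{H_lG_l(z)=\eta}\nu_l\,(G_lDH_l+H_lDG_l),\qquad\mu,\nu\ge0,$$

has only the trivial solution. Otherwise, put $\alpha_l=-\nu_lG_l$ and $\beta_l=-\nu_lH_l$, normalize $(\chi,\mu,\alpha,\beta)$, and pass to a limit as $\eta\to0$ with fixed active sets. The relations

$$\alpha_l\beta_l\ge0,\qquad\alpha_lH_l=\beta_lG_l,\qquad\alpha_lG_l\le0,\qquad\beta_lH_l\le0$$

persist. They exhibit $\sum\chi_ju_j$ as a T-normal at a point of $K_t\cap\mathbb B$. Hence $\chi=0$, and A2 makes all other limiting multipliers vanish. This contradicts the normalization.

By Motzkin's theorem of the alternative, each point of $K^\eta$ has a direction in $\ker Du$ that is strictly feasible for the active inequalities $g_i\ge0$ and $H_lG_l\le\eta$. Add large multiples of these directions to the positive and negative coordinate directions of $a_j$, and use a partition of unity. We obtain strictly feasible smooth vector fields $\xi_j^\pm$ near $K^\eta$ with $Du\,\xi_j^\pm=\pm e_j$.

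Given $q\in Q$, start at $z^0$ and, for $j=1,\dots,\kappa$, follow the field $\xi_j^{\operatorname{sgn}q_j}$ for time $|q_j|$. For small $\eta$, the set $K^\eta$ lies within $2\varepsilon_t$ of $\mathbb L$. By (5.1), the trajectories satisfy $|z|\le R/4+8\varepsilon_t<R$, so they stay in $K^\eta$. This defines a continuous map

$$\sigma_\eta:Q\to K^\eta,\qquad u(\sigma_\eta(q))=u(z^0)+q .$$

*Step 3: The covering.* Suppose that every point of $K_t\cap\mathbb B$ has at most $\kappa-1$ biactive sign constraints. On $K_t$, the function $s_l=H_l-G_l$ vanishes exactly where $l$ is biactive. By compactness, for small $\eta$ each point of $K^\eta$ has $|s_l|\le\eta$ for at most $\kappa-1$ indices. Choose distinct $\eta_1,\dots,\eta_\kappa\in(0,\eta)$. The relatively open sets

$$V_i=\{q\in Q\mid s_l(\sigma_\eta(q))\ne\eta_i\text{ for all }l\},\qquad i=1,\dots,\kappa,$$

then cover $Q$. Each point lies in at most $\kappa$ of their connected components. By Lebesgue's theorem, some component meets two opposite facets $q_j=\pm h$. On it, each $s_l\circ\sigma_\eta-\eta_i$ has a constant sign $\omega_l$.

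The closure of its image is a compact connected subset of $K^\eta$ on which all $\omega_ls_l\ge-\eta$, and on which $u_j$ takes both values $u_j(z^0)\pm h$. Let $\eta\to0$ along a sequence with fixed $j$ and $\omega$, and pass to a Hausdorff limit. The limit is connected and lies in $K_t\cap\mathbb B$ with all $\omega_ls_l\ge0$, that is, in one branch. This contradicts Step 1. □

*Proof of Theorem 5.1.* By Lemma 5.2, there are $z^t\in K_t$, $z^t\to0$, with at least $\kappa$ biactive sign constraints. Select $\kappa$ of them. Since $F(\bar x)=0$ and $DF(\bar x)$ is surjective, $z^t=F(x^t)$ for some $x^t\to\bar x$. Let $U$ be a compact neighborhood of $\bar x$ on which $DF$ is surjective and $\bar x$ is the unique minimizer of MPCC.

Let $x^{t,\omega}$ minimize the objective of $\mathrm R(t)$ over the feasible $x\in U$ at which the selected constraints are in the states $\omega$. This compact set contains $x^t$, so $x^{t,\omega}\to\bar x$. By Lemma 2.1, the differential of the objective equals $\rho^tDF(x^{t,\omega})$ for a W-normal $\rho^t$ to $K_t$. These normals converge to $\bar\rho$, whose pairs are all positive.

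By Lemma 5.1b), every biactive sign constraint at $x^{t,\omega}$ has $\alpha_l\beta_l>0$. So the point is T-stationary. By Lemma 2.1a), its biactive sign constraints are exactly the selected ones with prescribed state $0$. Hence the point determines $\omega$. If $\omega$ has no zero, the prescribed states impose no additional restriction near $x^{t,\omega}$, which is therefore a local minimizer of $\mathrm R(t)$. □

Condition A4 cannot be omitted from Theorem 5.1. The Scholtes regularization $a_j,b_j\ge0$, $a_jb_j\le t$ is an admissible scheme satisfying A5, since the convergence argument of [11] is unaffected by a tilt. Yet it has a unique Karush-Kuhn-Tucker point near each nondegenerate C-stationary point with NDC4 [6, Theorem 2]. The same example shows that polyhedrality cannot simply be omitted from Theorem 3.1. Whether A4 and A5 can replace it when $0<m<\kappa$ remains open.
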